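# Sharp Limits on the Decay of Minimax Product Priors in Sparse Predictive Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an i.i.d. product prior can decay if its Bayes predictive density is to be asymptotically minimax, under Kullback–Leibler loss, for sparse normal means. The future-to-past variance ratio $r$ is fixed, the sparsity $\eta$ tends to zero, and the nonzero means are unrestricted. The clustered prior of Gangopadhyay and Mukherjee loses a factor $\eta$ of mass every $K_r$ atoms, where $K_r\sim\log(1/r)/(8r)$ as $r\to0$. For every $r$ we find the least possible long-run number $K_r^*$ of atoms per factor $\eta$, over all marginal priors. It satisfies $K_r^*\sim1/(2\sqrt r)$, and its formula changes at infinitely many values of $r$, the largest being their cutoff $r_0=1/2$. With only $K<K_r^*$ atoms per factor, the best maximal risk is asymptotically $K_r^*/K$ times the minimax risk. We also find the exact trade-off between decay per atom and mean spacing, and show that the fastest exponential tail rate of a minimax prior is $(1+o(1))(2\log\eta^{-1})^{1/2}$.

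## 1. Introduction and Main Results

A predictive density estimate (*prde*) uses past data to assign a distribution to a future observation. Let $X\sim N_n(\theta,I)$ be the past and $Y\sim N_n(\theta,rI)$ the future, independent given $\theta$, with $r>0$ fixed and known. The Kullback–Leibler risk of a *prde* $\hat p$ is
$$\rho(\theta,\hat p)=\mathbb E_\theta\log\{p(Y\mid\theta)/\hat p(Y\mid X)\}.$$
A prior $\pi$ gives the Bayes *prde* $\hat p_\pi(y\mid x)=\int p(y\mid\theta)\,\pi(d\theta\mid x)$.

Let $\Theta_0[s_n]$ be the set of vectors with at most $s_n\ge1$ nonzero coordinates. We assume throughout that $\eta_n=s_n/n\to0$, and write
$$v=\frac r{1+r},\qquad \tau=1-v,\qquad L_n=\log\eta_n^{-1},\qquad \lambda_e=\sqrt{2L_n},\qquad\lambda_f=\sqrt v\,\lambda_e .$$
Mukherjee and Johnstone (2015) proved that the minimax risk over $\Theta_0[s_n]$ is $R_n^*=\tau s_nL_n(1+o(1))$. For a probability measure $\pi$ on $\mathbb R$, put
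$$\mathcal R_n(\pi)=\sup_{\theta\in\Theta_0[s_n]}\rho(\theta,\hat p_{\pi^{\otimes n}})\big/R_n^* .$$
We call a sequence $(\pi_n)$ *minimax* if $\mathcal R_n(\pi_n)\to1$.

Gangopadhyay and Mukherjee (2019), referred to below as GM, built a minimax sequence from periodically repeated clusters. The $i$th cluster on each side has mass proportional to $\eta_n^i$, shared equally among
$$K_r=1+\Big\lceil\frac{\log(1+1/r)}{2\log(1+4r)}\Big\rceil\,1\{r<1/2\}$$
atoms. Proposition 1 of their supplement states that the member of their family with one atom per cluster is not minimax when $r<1/2$. We ask how many atoms per factor $\eta_n$ are needed when the locations and masses may be chosen freely.

*Main Result.* For any probability measure $\pi$ on $\mathbb R$, define its decay per atom by
$$\Gamma(\pi)=\limsup_{N\to\infty}\frac1N\log\frac1{T_N(\pi)},\qquad T_N(\pi)=\inf_{\#A\le N}\pi\big((0,\infty)\setminus A\big).$$
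The prior of GM has $\Gamma=L_n/K_r$. We assume no symmetry, and every bound below also holds for the left tail. We say that $\pi$ has a *geometric grid tail* if on some half-line $[x_0,\infty)$ it consists of equispaced atoms whose masses form a geometric progression.

Put $r_{-1}=\infty$ and, for integers $d\ge1$,
$$r_{2d-2}=\frac{\sqrt{(d-1)^2+1}-(d-1)}{2d},\qquad r_{2d-1}=\frac{\sqrt{(d+1)^2+1}-(d+1)}{2d}.$$
These numbers decrease to zero, beginning with $r_0=1/2$, $r_1\approx0.1180$, $r_2\approx0.1036$ and $r_3\approx0.0406$. Define
$$K_r^*=\begin{cases}\dfrac{(1+r)d}2+\dfrac1{8rd},& r_{2d-1}\le r\le r_{2d-2},\quad d\ge1,\\[2ex] d+\dfrac{1+\sqrt{1-4rd(d+1)}}2,& r_{2d}\le r\le r_{2d-1},\quad d\ge0.\end{cases}\tag{1.1}$$

**Theorem 1.1.** *Fix $r,K\in(0,\infty)$.*

*(a) Every sequence of probability measures with $\liminf\Gamma(\pi_n)/L_n\ge1/K$ satisfies*
$$\liminf_{n\to\infty}\mathcal R_n(\pi_n)\ge\max\{1,K_r^*/K\}.$$

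*(b) There are symmetric discrete priors with geometric grid tails such that $\Gamma(\pi_n)\ge L_n/K$ and $\mathcal R_n(\pi_n)\to\max\{1,K_r^*/K\}$.*

We have $K_r^*=1$ for $r\ge1/2$ and $K_r^*>1$ for $r<1/2$. So for $r\ge1/2$ the prior of GM has the fastest possible decay per atom. For $r<1/2$, no minimax product prior can lose a factor $\eta_n$ per atom, and the cutoff found by GM belongs to the problem itself. As $r\to0$, we have $K_r^*\sim1/(2\sqrt r)$, which is of smaller order than $\sqrt{K_r}$.

*Background.* Geometric grid priors go back to Mallows (1978). Johnstone (1994) showed that such a prior, losing a factor $\eta_n$ per atom, is asymptotically minimax for sparse point estimation. For prediction, Mukherjee and Johnstone (2015) combined a finite cluster with thresholding. The bi-grid prior of Mukherjee and Johnstone (2022) is minimax for all $r$, and its tail uses $1+1/r$ atoms per factor $\eta_n$. These papers, GM and Gangopadhyay and Mukherjee (2021) analyze particular families of discrete priors. I know of no earlier sharp bound on decay that covers all marginals.

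For continuous priors, Castillo and van der Vaart (2012) showed that slabs proportional to $e^{-|x|^\alpha}$ with $\alpha>1$ give slow posterior contraction at large signals. Ročková (2023) proved predictive rate optimality for Laplace slabs. Zhai and Ročková (2026) obtained the exact minimax constant for the horseshoe, whose tails are polynomial. Theorem 1.3 below identifies the fastest exponential rate compatible with that constant.

*Discussion.* Although $\Gamma$ is a limit, the obstruction is present at every $N$. We show in (S.7) that a minimax sequence with $\pi_n(\{0\})\ge1/2$ satisfies $T_N(\pi_n)\ge\eta_n^{(1+o(1))(N/K_r^*+C)}$ uniformly in $N$, where $C$ depends only on $r$.

One may also want the atoms to be far apart. Define the mean spacing
$$H(\pi)=\liminf_{x\to\infty}\frac{x}{\#(\operatorname{supp}\pi\cap(0,x])},$$
with $x/\infty=0$. For $u\ge0$ and $d=0,1,2,\dots$, let
$$\Lambda(u)=\begin{cases}\dfrac1{4r}+\dfrac{d^2-2du}{\tau},&|u-d|\le\tau/2,\\[2ex]\dfrac{(u-d)(d+1-u)}v-\dfrac{u^2}\tau,& d+\tau/2\le u\le d+1-\tau/2.\end{cases}\tag{1.2}$$

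**Theorem 1.2.** *Fix $r>0$, $g>0$ and $h\ge0$. There is a minimax sequence with $\liminf\Gamma(\pi_n)/L_n\ge g$ and $\liminf H(\pi_n)/\lambda_e\ge h$ if and only if*
$$ug+\Lambda(u)h^2\le\tau\qquad\text{for all }0\le u\le\tau K_r^*.\tag{1.3}$$
*In that case the priors can be taken symmetric and discrete, with geometric grid tails.*

For $r\ge1/2$, condition (1.3) reads $g\le1-(h/\sqrt v-1)_+^2$. For every $r$, the theorem shows that clustering the tail gains nothing in this trade-off. The conclusion changes if decay is measured per unit length, by
$$\mathcal E(\pi)=\limsup_{x\to\infty}x^{-1}\log\{1/\pi([x,\infty))\}.$$
For $r<1/2$ the prior of GM has $\mathcal E=\lambda_e/2$.

**Theorem 1.3.** *Fix $r>0$.*

*(a) Every minimax sequence, discrete or not, satisfies*
$$\limsup_{n\to\infty}\Big\{\Big(\frac{\mathcal E(\pi_n)}{\lambda_e}\Big)^2+\Big(\frac{H(\pi_n)}{2\lambda_f}\Big)^2\Big\}\le1 .$$

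*(b) Let $d\ge1$ be an integer and $z_d=4r(1+r)d^2$. Equality in (a) is attained by a minimax sequence with geometric grid tails and*
$$\mathcal E(\pi_n)=\lambda_e\sqrt{z_d/(1+z_d)},\qquad H(\pi_n)=2\lambda_f/\sqrt{1+z_d}.$$
*There is also a minimax sequence with $\mathcal E(\pi_n)/\lambda_e\to1$.*

*(c) There are $\kappa,h>0$ and a minimax sequence, whose tails consist of periodically repeated blocks of atoms, with $\mathcal E(\pi_n)=\kappa\lambda_e$ and $H(\pi_n)=h\lambda_e$, such that no minimax sequence with geometric grid tails has both $\liminf\mathcal E/\lambda_e\ge\kappa$ and $\liminf H/\lambda_e\ge h$.*

We do not determine the whole boundary for the pair $(\mathcal E,H)$. Our constructions also use a fixed finite number of closely spaced atoms near the origin, which we do not try to minimize.

## 2. Proof Layout

Write the atoms as $\lambda_ea$ and their masses as $\eta_n^{w(a)}$. To first order, the univariate risk at $\lambda_et$ is $L_n\{F_v(t)-F_1(t)\}$, where
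$$F_s(t)=\min_a\{w(a)+(t-a)^2/s\}.\tag{2.1}$$
Reductions to dominant atoms were used by Mukherjee and Johnstone (2022) and by GM for their own priors. Lemma S.1 gives a version for an arbitrary prior, with an error controlled by its maximal risk alone. The problem then becomes to maximize the growth of $w$ subject to $F_v-F_1\le\tau$.

At a point where two neighboring atoms tie in $F_v$, we bound $F_1$ by a weighted average of two neighboring atoms further back. The resulting lag $u$, counted in atoms, need not be an integer. Summing over all ties bounds $u$ times the mean increment of $w$, plus $\Lambda(u)$ times the mean squared gap. At the zero of $\Lambda$ the gaps drop out, which gives $K_r^*$. On a lattice the best of these inequalities is exact, and concavity of $\Lambda$ produces a matching lattice.

Theorem 1.3(a) comes from estimating $\int(F_v-F_1)$ in two ways. Formula (2.1) is the classical Hopf–Lax formula. Comparing an irregular chain with a lattice through long averages is familiar from the Frenkel–Kontorova model (Aubry and Le Daeron, 1983), though we use no result from that theory.

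## 3. Numerical Comparison

Table 1 gives the number of tail atoms per factor $\eta_n$ for three minimax priors. The last row is the spacing of the optimal grid, from (S.9). All entries are evaluations of closed formulas.

**Table 1.**

| $r$ | 1 | 0.4 | 0.25 | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|---|---|---|
| Bi-grid, $1+1/r$ | 2 | 3.5 | 5 | 11 | 21 | 101 | 1001 |
| Clustered, $K_r$ | 1 | 2 | 3 | 5 | 10 | 60 | 867 |
| Optimal, $K_r^*$ | 1 | 1.0125 | 1.125 | 1.725 | 2.3 | 5.025 | 15.82 |
| Optimal spacing$/\lambda_f$ | 1 | 1.111 | 1.333 | 1.204 | 1.474 | 1.411 | 1.405 |

# Supplement

## S1. Background and Preliminaries

For a probability measure $\pi$ on $\mathbb R$ and a standard normal $Z$, put
$$\psi_s(x)=-\log\int e^{-(x-a)^2/(2s)}\pi(da),\qquad G_s(\theta)=\mathbb E\,\psi_s(\theta+\sqrt sZ).$$
The function $\psi_s$ is smooth, nonnegative and of at most quadratic growth, and $\psi_s(x)-x^2/(2s)$ is concave. Hence $\psi_s'$ grows at most linearly, and $G_s$ can be differentiated under the expectation. Also, $G_s(\theta)-\frac12$ is the divergence $\mathrm{KL}\big(N(\theta,s)\,\|\,\pi*N(0,s)\big)$.

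In this notation the risk identity of George, Liang and Xu (2006) is
$$\rho(\theta,\hat p_\pi)=G_v(\theta)-G_1(\theta).\tag{S.1}$$
Let $M(\pi)=\sup_\theta\rho(\theta,\hat p_\pi)$. Risks of product rules are sums of nonnegative univariate risks, so
$$s_nM(\pi)\le R_n^*\,\mathcal R_n(\pi)\le n\rho(0,\hat p_\pi)+s_nM(\pi).\tag{S.2}$$

A *configuration* is a nonempty set $S\subset\mathbb R$ with gaps bounded away from zero, together with weights $w:S\to\mathbb R$ bounded below by a linear function of $|a|$. Define $F_s$ by (2.1), with $a$ ranging over $S$. On a bounded range of $t$, only finitely many points can attain the minimum. We call the configuration *feasible* if $F_v-F_1\le\tau$ on $\mathbb R$.

Given $\pi$ and $L>0$, let $\lambda=\sqrt{2L}$. The *skeleton of $\pi$ at scale $L$* consists of the points $j/\lambda$, for integers $j$ with $\pi([j,j+1))>0$, with weights $-L^{-1}\log\pi([j,j+1))$.

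**Lemma S.1.** *There is $C_r\ge1$, depending only on $r$, such that if $M=M(\pi)<\infty$, then the skeleton of $\pi$ is feasible at every scale*
$$L\ge L(\pi):=M/\tau+C_r(1+\sqrt M).$$

*Proof.* Write $\ell=1+\sqrt M$, $\psi=\psi_v$ and $G=G_v$. Constants $C$ depend only on $r$.

*Step 1: $G$ is Lipschitz.* Since $N(x,1)=N(y,v)*N(x-y,\tau)$, the data processing inequality gives $G_1(x)\le G(y)+(x-y)^2/(2\tau)$. By (S.1),
$$G(x)-G(y)\le M+(x-y)^2/(2\tau)\qquad\text{for all }x,y.\tag{S.3}$$
Thus $|G(x\pm\ell)-G(x)|\le C\ell^2$. The function $y\mapsto G(y)-(y-x)^2/(2v)$ is concave, so its derivative at $x$ lies between its difference quotients over $[x-\ell,x]$ and $[x,x+\ell]$. Hence $|G'|\le C\ell$.

*Step 2: $\psi$ is close to $G$.* The function $q(x)=x/v-\psi'(x)$ is nondecreasing, and
$$\mathbb E\big[q(x+2+\sqrt vZ)-q(x-1+\sqrt vZ)\big]=3/v-G'(x+2)+G'(x-1)\le C\ell .$$
Restricting to $|Z|\le1$ gives $q(x+1)-q(x)\le C\ell$. It follows that $|\psi'(x+z)-\psi'(x)|\le C\ell(1+|z|)$. Averaging over $z=\sqrt vZ$ gives $|\psi'-G'|\le C\ell$. Therefore $|\psi'|\le C\ell$ and $|\psi-G|\le C\ell$.

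*Step 3: one cell suffices.* Put $\omega_j=-\log\pi([j,j+1))$ and $f_s(x)=\min_j\{\omega_j+(x-j)^2/(2s)\}$. Let $P_x$ be the probability measure proportional to $e^{-(x-a)^2/(2v)}\pi(da)$. Then
$$\int e^{\pm(a-x)/v}P_x(da)=\exp\{1/(2v)+\psi(x)-\psi(x\pm1)\}\le e^{C\ell}.$$
By Markov's inequality, $P_x$ puts at least half its mass within $C\ell$ of $x$. So some cell $[j,j+1)$ with $|j-x|\le C\ell$ has $P_x$-mass at least $1/(C\ell)$. On that cell $(x-a)^2\ge(x-j)^2-C\ell$, which gives $f_v(x)\le\psi(x)+C\ell$.

Conversely, fix $j$. Take $x'=x+1$ if $x\le j-1$, and $x'=x$ otherwise. Then $(x'-a)^2\le(x-j)^2+4$ for all $a\in[j,j+1)$, so $\psi(x')\le\omega_j+(x-j)^2/(2v)+2/v$. By Step 2, $\psi(x)\le f_v(x)+C\ell$.

We now have $|f_v-G|\le C\ell$. So (S.3) gives, for all $x,y,j$,
$$f_v(x)\le M+C\ell+\omega_j+\frac{(y-j)^2}{2v}+\frac{(x-y)^2}{2\tau}.$$
Minimizing over $y$ and $j$ yields $f_v-f_1\le M+C\ell$. Finally, $f_s(\lambda t)=LF_s(t)$. ∎

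For a minimax sequence, (S.2) gives $M(\pi_n)\le\tau L_n(1+o(1))$. Its skeletons are therefore feasible at scales $L=L_n(1+o(1))$.

The next lemma passes from configurations to priors.

**Lemma S.2.** *Let $(S,w)$ be a feasible configuration, symmetric about $0\in S$, unbounded and with bounded gaps. Suppose $w$ is Lipschitz, $w(0)=0$, $w\ge1$ elsewhere, and $\liminf_{|a|\to\infty}w(a)/|a|>0$. Let $\pi^L$ be the probability measure proportional to $\sum_{a\in S}e^{-Lw(a)}\delta_{\lambda a}$, where $\lambda=\sqrt{2L}$. Then $\limsup_n\mathcal R_n(\pi^{AL_n})\le A$ for each fixed $A\ge1$.*

*Proof.* Here constants may depend on the configuration. Let $L\ge1$. At the origin,
$$\rho(0,\hat p_{\pi^L})\le G_v(0)-\tfrac12\le-\log\pi^L(\{0\})\le Ce^{-L}.$$

For the other points we drop the normalizing constant, which cancels in (S.1). Keeping a single atom gives $G_v(\lambda t)\le LF_v(t)+\frac12$. Comparison with the point of $S$ nearest to $t$ shows that
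$$w(a)+(t-a)^2-F_1(t)\ge\big\{(t-a)^2-C|t-a|-C\big\}_+ .$$
Summing over $a$ gives $\psi_1(\lambda t)\ge LF_1(t)-C$. The same inequality places the minimizers in $F_1(t)$ within a bounded distance of $t$, so $F_1$ is Lipschitz. Hence $G_1(\lambda t)\ge LF_1(t)-C\lambda$, and $M(\pi^L)\le\tau L+C\lambda$. Now apply (S.2) with $L=AL_n$, noting that $ne^{-L}\le s_n$. ∎

## S2. Proof of Theorem 1.1

### S2.1. Notation

Consider a feasible configuration. If $a$ attains the minimum in $F_v(t)$, then $\tau\ge F_v(t)-F_1(t)\ge(t-a)^2/r$. Since $r\tau=v$,
$$|t-a|\le\sqrt v.\tag{S.4}$$
Delete the points that do not attain this minimum on an interval of positive length. This leaves $F_v$ unchanged and cannot decrease $F_1$, so feasibility is preserved.

The function $F_v(t)-t^2/v$ is concave and piecewise affine. By (S.4), the remaining points form an increasing sequence $(a_k)_{k\in\mathbb Z}$, indexed so that $a_0\le0<a_1$. Write $w_k=w(a_k)$ and $\Delta_k=a_{k+1}-a_k$, and let $[t_{k-1},t_k]$ be the interval on which $a_k$ attains the minimum. Applying (S.4) at the ties $t_k$ gives
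$$\Delta_k\le2\sqrt v,\qquad|w_{k+1}-w_k|\le1.$$
Also, $F_v$ is Lipschitz with constant $2/\sqrt v$.

Suppose the configuration is the skeleton of $\pi$. The cells $[\lambda a_k,\lambda a_k+1)$, $k\ge1$, are disjoint subsets of $(0,\infty)$ with masses $e^{-Lw_k}$, and each meets $\operatorname{supp}\pi$. Any $N$ points miss one of the first $N+1$ cells, so $T_N(\pi)\ge\exp(-L\max_{1\le k\le N+1}w_k)$. As the gaps are bounded, we obtain
$$\frac{\Gamma(\pi)}L\le\limsup_N\frac{w_N}N,\qquad\frac{H(\pi)}\lambda\le\liminf_N\frac{a_N}N,\qquad\frac{\mathcal E(\pi)}\lambda\le\limsup_N\frac{w_N}{2a_N}.\tag{S.5}$$

### S2.2. The function $\Lambda$

**Lemma S.3.** *The function $\Lambda$ is concave, nonincreasing and continuously differentiable. Its only zero is $u_r=\tau K_r^*$, and $\Lambda'(u_r)<0$. Every $u\ge0$ can be written as $u=d+x-y$, with an integer $d\ge0$ and $x,y\in[0,1]$, so that*
$$\Lambda(u)=x(1-x)/v-y(1-y)-u^2/\tau .$$

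*Proof.* The two expressions in (1.2) have equal values at $u=d\pm\tau/2$, and both have slope $-2d/\tau$ there. Each piece is concave, $\Lambda=1/(4r)$ near zero, and $\Lambda\to-\infty$. This proves the qualitative claims.

If $u=d+\delta$ with $|\delta|\le\tau/2$, take $x=\frac12-v\delta/\tau$ and $y=\frac12-\delta/\tau$. On the other pieces take $x=u-d$ and $y=0$. Substitution gives the representation.

To locate the zero, note that for $d\ge1$,
$$4r\Lambda(d\mp\tau/2)=1-4d^2r^2-4d(d\mp1)r .$$
These expressions decrease in $r$ and vanish at $r_{2d-2}$ and $r_{2d-1}$ respectively. So if $r_{2d-1}\le r\le r_{2d-2}$, the zero lies on the linear piece around $d$ and equals $d/2+\tau/(8rd)$.

If $r_{2d}\le r\le r_{2d-1}$, the zero lies on the quadratic piece between $d$ and $d+1$. With $\mu=d+\frac12$, that piece is
$$\Lambda(u)=\frac1{4v}-\mu^2-\frac{(u-\tau\mu)^2}{v\tau},$$
and $u\ge\tau\mu$ on it. The zero is then $\tau\mu+\frac\tau2\sqrt{1-4rd(d+1)}$. Dividing by $\tau$ gives (1.1) in both cases. ∎

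By (1.2), $\Lambda(u)+u^2/\tau$ lies between $1/(4r)$ and $1/(4v)$. Hence $\sqrt{1+r}\le2\sqrt r\,K_r^*\le1+r$, which gives the asymptotic formula quoted in Section 1.

### S2.3. The lower bound

Extend $k\mapsto a_k$ and $k\mapsto w_k$ to functions $\bar a$ and $\bar w$ on $\mathbb R$ by linear interpolation.

**Lemma S.4.** *For all integers $k,j$ and all $x,y\in[0,1]$,*
$$\begin{aligned}F_v(t_k)-F_1(t_k)\ge{}&\bar w(k+x)-\bar w(j+y)+\frac{x(1-x)}v\Delta_k^2-y(1-y)\Delta_j^2\\&-\frac{\{\bar a(k+x)-\bar a(j+y)\}^2}\tau.\end{aligned}$$

*Proof.* Put $\alpha=\bar a(k+x)$ and $\beta=\bar a(j+y)$. Both $a_k$ and $a_{k+1}$ attain the minimum in $F_v(t_k)$. Averaging their values with weights $1-x$ and $x$ gives
$$F_v(t_k)=\bar w(k+x)+\{(t_k-\alpha)^2+x(1-x)\Delta_k^2\}/v .$$
A minimum is at most an average, so
$$F_1(t_k)\le\bar w(j+y)+(t_k-\beta)^2+y(1-y)\Delta_j^2 .$$
Finally, Cauchy–Schwarz gives $(t_k-\beta)^2\le(t_k-\alpha)^2/v+(\alpha-\beta)^2/\tau$, with equality when $\alpha=\tau t_k+v\beta$. ∎

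**Proposition S.5.** *Let $M(\pi)<\infty$, $L\ge L(\pi)$ and $\lambda=\sqrt{2L}$. Then*
$$u\,\frac{\Gamma(\pi)}L+\Lambda(u)\frac{H(\pi)^2}{\lambda^2}\le\tau\qquad(0\le u\le u_r).\tag{S.6}$$
*If also $\pi(\{0\})\ge1/2$, then for a constant $C$ depending only on $r$,*
$$T_N(\pi)\ge\exp\{-L(N/K_r^*+C)\}\qquad\text{for every }N\ge0.\tag{S.7}$$

*Proof.* The skeleton is feasible by Lemma S.1. Write $u=d+x-y$ as in Lemma S.3, and apply Lemma S.4 with $j=k-d$. Let $p_i$ be the length of $[x-u,x]\cap[-i,1-i]$, so that $\sum_ip_i=u$. Then
$$\bar w(k+x)-\bar w(j+y)=\sum_ip_i(w_{k-i+1}-w_{k-i}),$$
$$\{\bar a(k+x)-\bar a(j+y)\}^2=\Big(\sum_ip_i\Delta_{k-i}\Big)^2\le u\sum_ip_i\Delta_{k-i}^2 .$$
Sum over $k=1,\dots,N$. By Section S2.1, each shift of the summation index changes a sum by an amount bounded in terms of $r$. We obtain
$$\tau N+C\ge u(w_N-w_1)+\Lambda(u)\sum_{k=1}^N\Delta_k^2 .$$
For $u\le u_r$ we have $\Lambda(u)\ge0$, and $\sum_{k=1}^N\Delta_k^2\ge(a_{N+1}-a_1)^2/N$. Divide by $N$, pass to a subsequence attaining $\limsup w_N/N$, and use (S.5). This proves (S.6).

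Taking $u=u_r$ in the last display gives $w_N\le w_1+N/K_r^*+C$ for all $N\ge1$. If $\pi(\{0\})\ge1/2$, then $F_v(0)\le1$, because $L\ge1$. Since $|t_1|\le3\sqrt v$, it follows that $w_1\le F_v(t_1)\le7$. The bound on $T_N$ in Section S2.1 now gives (S.7). ∎

### S2.4. Lattices and the construction

For $g,h>0$, the *lattice* $(g,h)$ has points $kh$ and weights $kg$, for $k\in\mathbb Z$.

**Lemma S.6.** *For the lattice $(g,h)$,*
$$\sup_t\{F_v(t)-F_1(t)\}=\max_{u\ge0}\{ug+\Lambda(u)h^2\}.\tag{S.8}$$

*Proof.* The difference $F_v-F_1$ has period $h$. It is convex between consecutive ties of $F_v$, because $F_1(t)-t^2$ is concave. Its maximum is therefore attained at the tie $t_0=h/2+vg/(2h)$ of the points $0$ and $h$. The proof of Lemma S.4 does not use feasibility, so that lemma and Lemma S.3 give "$\ge$" in (S.8).

For the reverse inequality, $F_1(t_0)$ is attained at a lattice point $jh$ nearest to $t_0-g/(2h)$. This number is less than $h/2$, so $j\le0$. Write $t_0-g/(2h)-jh=\epsilon h$ with $|\epsilon|\le\frac12$, and take $y=0$ and $x=\frac12-v\epsilon$. Then $xh=\tau t_0+vjh$, so every step in Lemma S.4 is an equality. Since $x\in[\tau/2,1-\tau/2]$, the resulting value is $ug+\Lambda(u)h^2$ with $u=x-j$. ∎

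Define
$$g_*=1/K_r^*,\qquad h_*^2=-g_*/\Lambda'(u_r).\tag{S.9}$$
The concave function $ug_*+\Lambda(u)h_*^2$ is maximized at $u_r$, where it equals $\tau$. So the lattice $(g_*,h_*)$ is feasible.

It remains to attach a lattice to a spike at the origin. We use a finer inner grid, as in the bi-grid prior. The construction also allows two lattices to alternate, which Theorem 1.3(c) requires.

Start with the point $0$, of weight $0$. Add the points $\sqrt v+jv^{3/2}$ for $j=0,\dots,J$, each of weight $1$, where the last point $b$ satisfies $b\ge1$. A *run* of a feasible lattice $(g,h)$ is a succession of steps, each adding $h$ to the location and $g$ to the weight. Continue from $b$ in one of two ways.

1. Use a single infinite run, and put $c=g/h$.
2. Periodically alternate finite runs of two feasible lattices, and let $c$ be the larger of their ratios $g/h$. After each run insert $P$ steps that add the same $h$ to the location and nothing to the weight, where $Ph\ge c+3$ for both lattices.

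Finally, reflect the configuration about $0$.

**Lemma S.7.** *These configurations are feasible and satisfy the hypotheses of Lemma S.2.*

*Proof.* Only feasibility needs checking. By symmetry it suffices to show, for $t\ge0$ and every point $a\ge0$, that
$$F_v(t)\le\tau+w(a)+(t-a)^2.\tag{S.10}$$
The weights are nondecreasing on $[0,\infty)$. All gaps are at most $2\sqrt v$, by (S.8) with $u=0$.

Let $a^+$ be the last point of weight $w(a)$. Suppose $t\le a^++\sqrt v$, and let $a'$ be the point of $S\cap[0,a^+]$ nearest to $t$. Then $|t-a'|\le\min\{\sqrt v,|t-a|\}$, so
$$F_v(t)\le w(a)+(t-a')^2+(t-a')^2/r\le w(a)+(t-a)^2+\tau .$$
For larger $t$, replacing $a$ by $a^+$ only decreases the right side of (S.10). We may therefore assume that $t>a+\sqrt v$, and that $a$ either begins a step of a run or equals $0$.

Suppose $a$ begins a step of a run. If $t-a\ge c+2$, use the last point not exceeding $t$:
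$$F_v(t)\le w(a)+c(t-a)+4\le w(a)+(t-a)^2 .$$
If $t-a<c+2$, extend the run in both directions to a translate of its lattice, which is feasible. By (S.4), the point $a'$ attaining that lattice's $F_v(t)$ satisfies $a<a'<a+c+3$. So $a'$ belongs to our configuration, with weight at most its lattice weight. Thus (S.10) follows from feasibility of the lattice.

Now let $a=0$. For $\sqrt v\le t\le b$, some point of weight $1$ lies within $\min\{t-\sqrt v,v^{3/2}\}$ of $t$. Hence
$$F_v(t)\le1+\sqrt v(t-\sqrt v)\le1+t^2-v=\tau+t^2 .$$
For $t\ge b$, use (S.10) at the point $b$ together with $1+(t-b)^2\le t^2$. ∎

For a single run, the prior $\pi^L$ of Lemma S.2 has a geometric grid tail, with
$$\Gamma(\pi^L)=gL,\qquad H(\pi^L)=h\lambda,\qquad\mathcal E(\pi^L)=g\lambda/(2h).\tag{S.11}$$
In the periodic case the same formulas hold, with $g$ and $h$ replaced by the mean increments per step over one period.

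### S2.5. Completion of the proof

For (a), the bound $\mathcal R_n\ge1$ holds by definition. Along any subsequence on which $\mathcal R_n(\pi_n)$ is bounded, (S.2) gives $L(\pi_n)\le\{\mathcal R_n(\pi_n)+o(1)\}L_n$. Inequality (S.6) at $u=u_r$ gives $L(\pi_n)\ge K_r^*\,\Gamma(\pi_n)$. Hence $\liminf\mathcal R_n(\pi_n)\ge K_r^*/K$.

For (b), put $A=\max\{1,K_r^*/K\}$. Use a single run of $(g_*,h_*)$ and take $\pi_n=\pi^{AL_n}$. Then $\Gamma(\pi_n)=AL_n/K_r^*\ge L_n/K$. Lemma S.2 and part (a) give $\mathcal R_n(\pi_n)\to A$. ∎

## S3. Proof of Theorem 1.2

Necessity follows from (S.6) at scales $L=L_n(1+o(1))$.

For sufficiency, assume (1.3). If $g+\Lambda'(u_r)h^2\le0$, then $h>0$ and the concave function $ug+\Lambda(u)h^2$ is nonincreasing for $u\ge u_r$. So the inequality in (1.3) holds for all $u\ge0$, and the lattice $(g,h)$ is feasible by Lemma S.6.

Otherwise choose $h'>h$ with $g+\Lambda'(u_r)h'^2=0$. The maximum of $ug+\Lambda(u)h'^2$ is then attained at $u_r$ and equals $u_rg$, which is at most $\tau$ by (1.3). So the lattice $(g,h')$ is feasible.

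In either case, Lemmas S.7 and S.2 and formula (S.11) supply the required sequence. ∎

## S4. Proof of Theorem 1.3

*Part (a).* Take a feasible configuration, reduced as in Section S2.1. Let $I=[t_0,t_N]$, of length $D=a_N+O(1)$. Error terms refer to $N\to\infty$ with the configuration fixed. We estimate the integral of $R=F_v-F_1$ over $I$ from both sides.

On $[t_{k-1},t_k]$ the function $R(t)-t^2/r$ is convex. Since $R\le\tau$ at the endpoints,
$$R(t)\le\tau-(t-t_{k-1})(t_k-t)/r .$$
Integrating and applying Jensen's inequality gives
$$\int_IR\le\tau D-\frac1{6r}\sum_{k=1}^N(t_k-t_{k-1})^3\le\tau D-\frac{D^3}{6rN^2}.\tag{S.12}$$

For $s\in[v,1]$, let $a(s,t)$ be the smallest minimizer in $F_s(t)$. For fixed $t$, the map $s\mapsto F_s(t)$ is Lipschitz, with derivative $-\{t-a(s,t)\}^2/s^2$ almost everywhere. For fixed $s$, we have $F_s'(t)=2\{t-a(s,t)\}/s$ except at finitely many $t\in I$. By Fubini's theorem,
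$$\int_IR=\frac14\int_v^1\!\int_IF_s'(t)^2\,dt\,ds .$$

Since $w(a)\ge F_v(a)\ge F_v(t)-2|t-a|/\sqrt v$ and $F_s\le F_v$, every minimizer lies within $2/\sqrt v$ of $t$. The gaps are bounded below, so $F_s$ has at most $N+O(1)$ quadratic pieces in $I$, uniformly in $s$. On each piece $J$, the derivative $F_s'$ is affine with slope $2/s$. Thus
$$\int_JF_s'^2=\frac1{|J|}\Big(\int_JF_s'\Big)^2+\frac{|J|^3}{3s^2}.$$
Also $\int_IF_s'=w_N+O(1)$ uniformly in $s$, because $F_v-\tau\le F_s\le F_v$. Apply Cauchy–Schwarz to the first terms and Jensen's inequality to the second. Using $\int_v^1s^{-2}ds=1/r$, $w_N=O(N)$ and $D\asymp N$, we obtain
$$\int_IR\ge\frac{\tau w_N^2}{4D}+\frac{D^3}{12rN^2}-O(1).\tag{S.13}$$

Combine (S.12) and (S.13) and divide by $\tau D$:
$$\Big(\frac{w_N}{2a_N}\Big)^2+\frac1{4v}\Big(\frac{a_N}N\Big)^2\le1+o(1).$$
By Lemma S.1 and (S.5), every prior of finite maximal risk therefore satisfies
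$$\mathcal E(\pi)^2+H(\pi)^2/(4v)\le2L(\pi).$$
For a minimax sequence $2L(\pi_n)\le\lambda_e^2(1+o(1))$, which proves (a).

*Part (b).* Put
$$h_d^2=\frac{4v}{1+z_d},\qquad g_d=\frac{2dh_d^2}\tau,\qquad\kappa_d=\frac{g_d}{2h_d}=\frac{dh_d}\tau=\sqrt{\frac{z_d}{1+z_d}}.$$
By (1.2), the concave function $ug_d+\Lambda(u)h_d^2$ is constant on $|u-d|\le\tau/2$. Its value there, and hence its maximum, is $h_d^2(1+z_d)/(4r)=\tau$. So the lattice $(g_d,h_d)$ is feasible, and Lemmas S.7 and S.2 with (S.11) give the stated sequence. Since $\kappa_d\to1$, letting $d=d_n\to\infty$ slowly enough gives the last assertion.

*Part (c).* Fix an integer $d>1/(2r)$, and let $u=d+\tau/2$. By (S.8), a feasible lattice $(2\kappa'h',h')$ satisfies
$$\Phi(\kappa',h'):=2u\kappa'h'+\Lambda(u)h'^2\le\tau .$$
At $(\kappa_d,h_d)$ we have $\Phi=\tau$, $\partial\Phi/\partial\kappa'>0$ and
$$\partial\Phi/\partial h'=h_d\{1/(2r)-d\}<0 .$$
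So there is a neighborhood $U$ of $(\kappa_d,h_d)$ in which no feasible lattice has $\kappa'>\kappa_d$ and $h'<h_d$.

Use the periodic construction with runs of $m$ steps of $(g_d,h_d)$ and $m'$ steps of $(g_{d+1},h_{d+1})$, keeping $P$ fixed. It gives a minimax sequence with $\mathcal E=\kappa\lambda_e$ and $H=h\lambda_e$, where
$$\kappa=\frac{m\kappa_dh_d+m'\kappa_{d+1}h_{d+1}}{(m+P)h_d+(m'+P)h_{d+1}},\qquad h=\frac{(m+P)h_d+(m'+P)h_{d+1}}{m+m'+2P}.$$
Fix $m'$ so large that $m'h_{d+1}(\kappa_{d+1}-\kappa_d)>P\kappa_d(h_d+h_{d+1})$. Then $\kappa>\kappa_d$ for every $m$, and $(\kappa,h)\to(\kappa_d,h_d)$ as $m\to\infty$. Choose $m$ so large that
$$V=\{(\kappa',h'):\ \kappa'\ge\kappa,\ h'\ge h,\ \kappa'^2+h'^2/(4v)\le1\}\subset U .$$
Every point of $V$ has $\kappa'>\kappa_d$, and hence $h'<h_d$. So no point of $V$ gives a feasible lattice.

Suppose a minimax sequence with geometric grid tails had $\liminf\mathcal E/\lambda_e\ge\kappa$ and $\liminf H/\lambda_e\ge h$. For large $n$, its tail spacing is $H(\pi_n)$ and its successive log masses differ by $\mathcal E(\pi_n)H(\pi_n)$. By (a), along a subsequence $(\mathcal E/\lambda_e,H/\lambda_e)\to(\kappa',h')\in V$.

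Consider its feasible skeletons at scales $L=L_n(1+o(1))$. Their tail points lie within $1/\lambda$ of an arithmetic progression whose step tends to $h'$. Their tail weights form an arithmetic progression whose step tends to $2\kappa'h'$.

For each $n$, recenter locations and weights at a tail point so far out that only tail points attain the minima $F_v$ and $F_1$ on $[-2,2]$. This is possible because tail weights grow linearly, whereas the remaining points incur a quadratic cost. Taking these centers increasingly far into the tails, the recentered $F_v$ and $F_1$ converge on $[-2,2]$ to those of the lattice $(2\kappa'h',h')$. The interval contains a full period, so this lattice is feasible. This contradicts $(\kappa',h')\in V$. ∎
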